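\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\title{Implementing Permutations with Locks:\\ A Short Proof of the Leaf Order Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Turcu and Papadimitriou's model of sentence articulation, the $n$ leaves of a binary tree are put in order by lock and unlock operations. Their theorem states that a given order can be implemented optimally in $O(n\log n)$ time, that a cheapest order can be found greedily if all operations have unit cost, and that finding one is NP-hard if unlocks cost one or two. We give a short proof of all three statements. It rests on the observation that the order of the leaves determines their firing times, so that there is no timing to optimize. Both algorithms become simple scans and run in $O(n)$ time. With unit costs, a cheapest order takes exactly $2(n-k)$ operations, where $k$ is the number of distinct leaf depths.
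\end{abstract}

\section{Introduction}

A speaker of English says ``birds eat seeds'', with the verb between the subject and the object (SVO). A speaker of Japanese puts the verb last (SOV). Turcu and Papadimitriou \cite{TP} proposed a neural reason why these two orders are so much more common than the other four. In their model, which builds on the Assembly Calculus \cite{AC}, activity spreads down a syntax tree, and a word that is reached too early has to be inhibited (\emph{locked}) and later released (\emph{unlocked}). The orders SVO and SOV need one lock, and the others need two. Later work has studied how assemblies of neurons can learn a word order \cite{MP}.

The theorem of \cite{TP} treats arbitrary binary trees, and the original proof is the only one we know of. To implement a given order, it simulates the tree step by step, with a queue of active nodes and a heap of locked leaves. It bounds the firing times from below by a recurrence, argues that the simulation meets the bound, and then counts the locks separately. To select an order, it places the leaves in time slots and moves colliding leaves to later vacant slots.

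Here we observe that the recurrence of \cite{TP} holds with \emph{equality in every schedule} that realizes the order. The completion time is therefore fixed in advance, and so is the set of leaves that have to wait. This makes the simulation, the heap, and the separate count of locks unnecessary. The time slots can be dropped as well: with unit costs, it is enough to list one leaf of each depth and then the other leaves in any order. For NP-hardness we keep the idea of \cite{TP}, a tree with all leaves at the same depth. We start directly from the Hamiltonian path problem, in place of the traveling salesman problem with distances one and two \cite{PY}, and supply the padding that such a tree requires.

\section{The Model}

We recall the model of \cite{TP}. We are given a rooted tree with $n$ leaves, in which every internal node has two children. The root has depth $0$ and fires at step $0$. Each node fires at most once, according to two rules.
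\begin{itemize}
\item When an internal node fires, it may \emph{lock} any of its children that are leaves. The children it does not lock fire at the next step.
\item When a leaf fires, it may \emph{unlock} one locked leaf, which then fires at the next step. A locked leaf is silent until it is unlocked.
\end{itemize}
Call a leaf \emph{free} if it is never locked. Internal nodes and free leaves of depth $d$ fire at step $d$, and locked leaves of depth $d$ fire no earlier. It will not matter whether a lock may be removed in the very step in which it is placed: our lower bounds allow this, and our algorithms never do it.

A \emph{schedule} is a choice of lock and unlock operations. It \emph{realizes} an order $v_1,\dots,v_n$ of the leaves if they all fire, at steps $t_1<\dots<t_n$. Each leaf that is not free then accounts for exactly two operations, one lock and one unlock.

\section{The Leaf Order Problem}

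In \emph{Problem 1}, we are given the tree and an order of its leaves. We seek a schedule realizing this order that minimizes both the number of operations and the completion time $t_n$.

In \emph{Problem 2}, the order is ours to choose, and we seek one that can be realized at the least total cost. A lock costs $1$, and unlocking $v$ from $u$ costs a given amount $c(u,v)$. In the case of \emph{unit costs}, $c\equiv1$, the total cost is the number of operations.

The following is the theorem of \cite{TP}, with $O(n)$ in place of $O(n\log n)$ and with the optimum in Part (2) made explicit. Running times refer to the usual random-access machine.

\paragraph{Theorem:}
\begin{enumerate}\itshape
\item A greedy algorithm solves Problem 1 in $O(n)$ time. In particular, every order can be realized.
\item With unit costs, the same algorithm, run on a greedily chosen order, solves Problem 2 in $O(n)$ time. The least cost is $2(n-k)$, where $k$ is the number of distinct leaf depths.
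\item Problem 2 is NP-hard, even if the unlock costs are symmetric and lie in $\{1,2\}$.
\end{enumerate}

\paragraph{Proof:}\hfill

(1) Let $d_i$ be the depth of $v_i$, and put $t_0=-1$. In every schedule realizing the order,
\begin{equation}\label{eq:times}
t_i=\max\{d_i,\;t_{i-1}+1\}\qquad(i=1,\dots,n).
\end{equation}
Indeed, $t_i$ is at least as large as both terms. If $v_i$ is free, $t_i$ equals the first. If not, the leaf that unlocks $v_i$ fires at step $t_i-1$, so it can only be $v_{i-1}$, and $t_i$ equals the second.

Thus all these schedules finish at the same time, and all of them lock every $v_i$ with $t_i>d_i$. The greedy algorithm locks nothing else:
\begin{quote}
Compute $t_1,\dots,t_n$ from Equation \ref{eq:times}. Whenever $t_i>d_i$, let $v_i$ be locked by its parent and unlocked by $v_{i-1}$.
\end{quote}
By induction, each $v_i$ does fire at step $t_i$. If $t_i=d_i$, it is free. Otherwise $i>1$, and $v_{i-1}$ fires at step $t_i-1\ge d_i$, when the lock on $v_i$ is already in place. So the schedule realizes the order and is optimal. The depths take one traversal of the tree, and the rest is one scan.

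\medskip
(2) Two free leaves of the same depth would fire together, so every order needs at least $n-k$ locks. Now go through the leaves in breadth-first order, list the first leaf of each depth, and append all the others in any order. Since $d_1<\dots<d_k$, Equation \ref{eq:times} gives $t_i=d_i$ for $i\le k$. The algorithm of Part (1) therefore locks at most $n-k$ leaves.

\medskip
(3) It is NP-complete to decide whether an undirected graph $G$ has a Hamiltonian path starting at a given vertex $s$ \cite[Problem GT39]{GJ}. Let $n$ be the least power of two greater than $|V(G)|$, so that $n\le2|V(G)|$. Attach to $s$ a pendant path of new vertices, to obtain a graph $H$ with $n$ vertices. A Hamiltonian path of $H$ must have the tip of this path as an end, and run from there to $s$. Hence $H$ has a Hamiltonian path if and only if $G$ has one starting at $s$.

Make the vertices of $H$ the leaves of the binary tree whose leaves all have depth $\log_2 n$. Let $c(u,v)$ be $1$ if $uv$ is an edge of $H$, and $2$ otherwise. Every order $v_1,\dots,v_n$ can be realized, by Part (1). In any schedule realizing it, $v_1$ is free, as there is no earlier leaf to unlock it. The other leaves have the same depth, so each is locked and, as we saw, is unlocked by its predecessor. The order therefore costs
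\[
(n-1)+\sum_{i=2}^n c(v_{i-1},v_i)\;\ge\;2(n-1),
\]
with equality exactly when it is a Hamiltonian path of $H$. A cheapest order thus tells us whether such a path exists. \hfill$\blacksquare$

\section{Discussion}

Equation \ref{eq:times} is a form of Lindley's recursion for a single-server queue \cite{Lindley}: the leaves are customers, their depths are arrival times, and service takes one step. Its solution is $t_i=i+\max_{j\le i}(d_j-j)$. Hence $v_i$ needs a lock exactly when $d_i-i$ is smaller than an earlier term of the sequence $(d_j-j)$. In the basic syntax tree, the subject has depth $1$, and the verb and object have depth $2$. The sequence is $(0,0,-1)$, $(1,-1,-1)$ or $(1,0,-2)$, according as the subject comes first, second or third. This recovers the counts of one lock for SVO and SOV and two for the other orders.

The criterion $t_i>d_i$ also settles a detail of the original proof. There, the least number of locks is given as $n-1$ minus the number of leaves after the first for which the two terms of the recurrence are equal. The leaves with $d_i>t_{i-1}+1$ must be subtracted too. For example, the depths $1,3,3,3,3$ give the times $1,3,4,5,6$; the two terms are never equal, yet three locks suffice. The theorem itself is unaffected.

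Finally, the slot assignment of \cite{TP} resembles a parking process, in which the free leaves are the \emph{lucky} cars that get their preferred spots (see, e.g., \cite{Lucky}). Part (2) is short because, with unit costs, only the number of lucky cars matters. Once each depth has its free leaf, we need not keep track of where the other leaves go.

\end{document}
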